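\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}\ }

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\bf Approximation of a random process with variable smoothness by short sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X(t)$, $t\in[0,1]$, be a locally stationary process whose smoothness index has a unique
minimum at zero, with $\alpha(t)=\alpha_0+bt^\gamma+o(t^\gamma)$. Hashorva, Lifshits and Seleznjev
showed that the best piecewise constant approximation from $n$ observations has integrated mean square
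error of order $n^{-\alpha_0}(\log n)^{-(\alpha_0+1)/\gamma}$. We determine how far this rate can be
improved if, at each time, one may combine $k\ge2$ out of $n$ stored random variables.
With weights from a fixed finite set, the error is always of strictly larger order than
\[
   n^{-k\alpha_0}(\log n)^{-(\alpha_0+1)/\gamma}.
\]
With real weights, it is at least $n^{-k\alpha_0-o(1)}$. Both bounds are exact for the class.
Namely, if $\alpha(\cdot)$ is also nondecreasing, stays below $2$, and has the modulus of continuity
forced by local stationarity, then every rate they allow is achieved by a specially constructed
Gaussian process with this index. For odd $k$, the first bound is approached by alternating sums of
point observations. In particular, a rule of the form $X(\tau_1)-X(\tau_2)+X(\tau_3)$ can triple the
exponent of $n$.
\end{abstract}

\noindent{\bf Keywords:} locally stationary processes, variable smoothness, sparse linear
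approximation, lower bounds.

\section{Introduction}

A random process is locally stationary with variable smoothness if the mean square of its increment
over $[t,t+s]$ behaves like $c(t)|s|^{\alpha(t)}$ for small $s$. The notion was developed in
\cite{DK}, and the motivating model is multifractional Brownian motion (mBm), \cite{BJR,PL}.
Local conditions of this kind are a standard assumption in the approximation of random processes;
see \cite{S00} and, for the general theory, \cite{R00}.

Suppose that $\alpha(\cdot)$ has a unique minimum at zero, where
$\alpha(t)=\alpha_0+bt^\gamma+o(t^\gamma)$. Hashorva, Lifshits and Seleznjev \cite{HLS} found designs
of about $n$ points for which piecewise constant approximation has integrated mean square error (IMSE)
of order $l_n^{-1}$, where
\[
   l_n:=n^{\alpha_0}(\log n)^{(\alpha_0+1)/\gamma}.
\]
They proved that, for every process in the class, this order is optimal among piecewise constant
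approximations. For more general linear methods they argued optimality only for mBm, through a
comparison inequality whose proof was postponed. For mBm with index $\alpha_0+bt^\gamma$, that
conclusion now follows from the eigenvalue asymptotics of Karol and Nazarov \cite{KN}; related entropy
estimates are given in \cite{LL}. These results do not say how much a different reconstruction formula
can gain for other members of the class.

We answer this question for formulas with a bounded number of terms. A piecewise constant
approximation reads one stored value at each time. We allow $k\ge2$ values, located anywhere.
There are $O(n^k)$ signed sums of this length, so the most one can hope for is that $n$ observations
do the work of $n^k$. We show that this never quite happens. However, when $\alpha(\cdot)$ is
nondecreasing and less than $2$, some Gaussian processes miss this limit only by a factor that grows
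as slowly as we wish. For odd $k$, they do so with point observations and weights $\pm1$. We also
describe exactly the rates attainable with arbitrary real weights. Thus the lower bound of \cite{HLS}
fails by a power of $n$ already for three-point rules.

Our example starts from an idea of Assouad \cite{As}, Kahane \cite{Ka} and Talagrand \cite{Ta}: the
metric $|t-s|^H$ can be approximately realized in finite dimension. In particular, we borrow Assouad's
device of reusing coordinates at distant scales. This alone gives no formula with a fixed number of
terms, because local stationarity forces the dimension to grow. The new ingredient is a curve made of
few pieces up to translation, each of which also occurs with the opposite sign. We then split the time
argument into blocks of digits, as is done in table methods of function evaluation \cite{DT}. The lower
bounds use a weak form of Berman's local nondeterminism \cite{Be} and the convexity argument of
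K\H{o}v\'ari, S\'os and Tur\'an \cite{KST}.

Section~\ref{se:not} introduces the processes and the approximation methods. Section~\ref{se:res}
states the example and the lower bounds. In Section~\ref{se:opt} we derive the set of attainable rates
and show that local formulas, such as splines, gain nothing in order. All proofs are collected in
Section~\ref{se:pro}.

\section{Locally stationary processes and $k$-term approximations. Basic notation}\label{se:not}

\subsection{The class of processes}

We regard a second order process as a curve in the Hilbert space $L_2(\Omega)$ with norm
$\|Y\|=(\E Y^2)^{1/2}$. As in \cite{HLS}, $X$ is called \emph{$\alpha(\cdot)$-locally stationary} if
\begin{equation}\label{eq:ls}
  \lim_{s\to0}\frac{\|X(t+s)-X(t)\|^2}{|s|^{\alpha(t)}}=c(t)\quad\text{uniformly in }t\in[0,1],
\end{equation}
with continuous functions $0<\alpha(\cdot)\le2$ and $c(\cdot)>0$. The two standing assumptions of
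\cite{HLS} are

\smallskip
(C1) $\alpha(t)>\alpha_0:=\alpha(0)$ for all $t>0$;

(C2) $\alpha(t)=\alpha_0+bt^\gamma+o(t^\gamma)$ as $t\to0$, for some $b,\gamma>0$.
\smallskip

\noindent Applying \eqref{eq:ls} at both ends of a short interval gives
$|t-s|^{\alpha(t)-\alpha(s)}\to1$ uniformly as $|t-s|\to0$. Hence the index of every locally
stationary process satisfies
\begin{equation}\label{eq:log}
  w(\delta):=\sup_{|t-s|\le\delta}|\alpha(t)-\alpha(s)|=o\big(1/|\log\delta|\big)
  \quad\text{as }\delta\to0.
\end{equation}
For the example, but not for the lower bounds, we also assume

\smallskip
(C3) $\alpha(\cdot)$ is nondecreasing, takes values in $(0,2)$, and satisfies \eqref{eq:log}.
\smallskip

\noindent All three conditions hold for $\alpha(t)=\alpha_0+bt^\gamma$ with $\alpha_0,b,\gamma>0$ and
$\alpha_0+b<2$. We write $H(t):=\alpha(t)/2$ and $H_0:=\alpha_0/2$. Note that $H_0<1$ by (C1).

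\subsection{Approximation methods}

Let ${\cal A}\subset\R$ be a nonempty set of weights. A \emph{$k$-term approximation of size $n$} is a
process
\begin{equation}\label{eq:rule}
   X_n(t)=\sum_{i=1}^k a_i(t)\,\xi_{j_i(t)},\qquad a_i(t)\in{\cal A},\quad j_i(t)\in\{1,\dots,n\}.
\end{equation}
The \emph{stored variables} $\xi_1,\dots,\xi_n\in L_2(\Omega)$ are arbitrary, and the functions
$a_i,j_i$ are measurable and nonrandom. The minimal IMSE is
\[
   e_{n,k}^2(X;{\cal A}):=\inf\|X-X_n\|_2^2,\qquad
   \|X-X_n\|_2^2:=\int_0^1\|X(t)-X_n(t)\|^2dt,
\]
where the infimum is over all processes \eqref{eq:rule}.

For odd $k$, we single out the \emph{alternating rules}
\[
   X_n(t)=X(\tau_1(t))-X(\tau_2(t))+\dots+X(\tau_k(t)),\qquad \tau_i(t)\in T_n,
\]
where $T_n\subset[0,1]$ is a design of at most $n$ points. Up to the order of terms, these are the only
sampling rules with weights $\pm1$ that reproduce constants. The approximations of \cite{HLS} have this
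form with $k=1$. Denote the minimal IMSE of alternating rules by $e^2_{n,k}(X;{\rm alt})$. Then
\[
   e^2_{n,k}(X;\R)\le e^2_{n,k}(X;\{\pm1\})\le e^2_{n,k}(X;{\rm alt}).
\]
Finally, put
\[
   l_{n,k}:=n^{k\alpha_0}(\log n)^{(\alpha_0+1)/\gamma}.
\]
This is a constant multiple of $l_N$ with $N=n^k$.

\section{Main results}\label{se:res}

\subsection{Processes admitting fast approximation}

\begin{theorem}\label{th:ex}
Let $\alpha(\cdot)$ satisfy {\rm(C1)--(C3)}, and let $\omega_n\to\infty$. There is a centered Gaussian
$\alpha(\cdot)$-locally stationary process $X$, with $c(\cdot)\equiv1$, such that for every $k\ge2$ and
all $n\ge n_0(k)$:

{\rm(i)} $e^2_{n,k}(X;\{\pm1\})\le\omega_n/l_{n,k}$, and for odd $k$ also
$e^2_{n,k}(X;{\rm alt})\le\omega_n/l_{n,k}$;

{\rm(ii)} $e^2_{n,k}(X;\R)\le n^{-k\alpha_0-1/\omega_n}$.
\end{theorem}

\noindent{\bf Remark 1.} The rules in (i) reproduce exactly the values of $X$ on a much finer design.
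They are also stable: changing each stored value by at most $\varepsilon$ changes the output by at most
$k\varepsilon$. The rules in (ii) rely on cancellation between stored variables of very large norm.
\smallskip

\noindent{\bf Remark 2.} For even $k$, the rules in (i) use $k-1$ point values and one stored increment
of $X$. We do not know whether point values alone suffice in this case.
\smallskip

\noindent{\bf Remark 3.} The process depends on the sequence $(\omega_n)$, and the rules use its
covariance, not only its index. This cannot be avoided. For mBm with index $\alpha_0+bt^\gamma$, the
covariance eigenvalues satisfy $\lambda_j\sim C\,(j(\log j)^{1/\gamma})^{-\alpha_0-1}$, see
\cite[Section 4]{KN}. So for that process no approximation of rank $n$ has IMSE $o(l_n^{-1})$.

\subsection{Lower bounds}

The next result needs neither Gaussianity nor monotonicity of the index.

\begin{theorem}\label{th:low}
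Let $X$ be an $\alpha(\cdot)$-locally stationary process satisfying {\rm(C1), (C2)}, and let $k\ge2$.
Then, as $n\to\infty$:

{\rm(i)} $l_{n,k}\,e^2_{n,k}(X;{\cal A})\to\infty$ for every finite set ${\cal A}$;

{\rm(ii)} $n^{k\alpha_0+\varepsilon}\,e^2_{n,k}(X;\R)\to\infty$ for every $\varepsilon>0$.
\end{theorem}

\noindent{\bf Remark 4.} Counting the possible values of $X_n$ gives only a positive lower limit in
(i). For $k=1$ nothing more is true, by \cite[Theorem 1]{HLS}. The divergence for $k\ge2$ has a
geometric cause: a short arc of the curve $X$ contains no parallelogram with comparable sides.

\section{Optimality}\label{se:opt}

\subsection{The attainable rates}

The two theorems leave no gap.

\begin{corollary}\label{co:rates}
Let $\alpha(\cdot)$ satisfy {\rm(C1)--(C3)}, let $k\ge2$, and let $r_n>0$.

{\rm(i)} An $\alpha(\cdot)$-locally stationary process with $e^2_{n,k}(X;\{\pm1\})=O(r_n)$ exists if and
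only if $l_{n,k}r_n\to\infty$. For odd $k$, the same criterion holds for $e^2_{n,k}(X;{\rm alt})$.

{\rm(ii)} An $\alpha(\cdot)$-locally stationary process with $e^2_{n,k}(X;\R)=O(r_n)$ exists if and only
if $\liminf_{n\to\infty}\log r_n/\log n\ge-k\alpha_0$.
\end{corollary}

So with weights $\pm1$ the logarithmic factor found in \cite{HLS} persists, with the same power for all
$k$. Real weights can overcome it, but they do not change the exponent $k\alpha_0$.

\subsection{Local approximations}

The rules of Theorem~\ref{th:ex} change their selection of stored variables very often. The following
statement shows that this is necessary.

\begin{proposition}\label{pr:loc}
Let $X$ be an $\alpha(\cdot)$-locally stationary process satisfying {\rm(C1), (C2)}, and let $k\ge1$.
Suppose that $[0,1]$ splits into at most $N$ intervals, on each of which the process $Y_N$ stays in a
subspace of $L_2(\Omega)$ of dimension at most $k$. Then
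$\liminf_{N\to\infty}l_N\|X-Y_N\|_2^2>0$.
\end{proposition}

This extends \cite[Proposition 1]{HLS} to splines of any fixed degree with nonrandom knots and
arbitrary random coefficients.

\section{Proofs}\label{se:pro}

The letter $C$ denotes positive constants that may change from line to line. They may depend on the
process, $k$ and ${\cal A}$, but not on $n$, $N$, or the levels and cells introduced below.

\bigskip
\noindent{\em Proof of Theorem \ref{th:ex}:}

\noindent Put $H_1:=H(1)<1$ and fix an odd integer $M\ge4M^{H_1}+3$. A \emph{cell of level $j$} is an
interval $[iM^{-j},(i+1)M^{-j})\subset[0,1)$ with integer $i$. It has $M$ \emph{children} of level $j+1$.
For an interval $I$, let $I^-$ be its left end and $f[I]$ the increment of a function $f$ over it. We
call $T$ an \emph{antiperiod} of $f$ if $f(\cdot+T)=-f$. Since $M$ is odd, if some integer power of $M$
is an antiperiod, then so is every larger one.

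The construction depends on a nondecreasing sequence of positive integers $q_j\to\infty$ such that
$q_{j+2}\le q_j+1$ and
\begin{equation}\label{eq:slow}
  jq_j\,w(M^{2-j})\to0,\qquad F_k(q_j)\le\min\{\log\omega_j,\log\log j\}
  \quad\text{for }k\ge2,\ j\ge j(k).
\end{equation}
The functions $F_k(q)\ge q$ are defined in \eqref{eq:F} and depend only on $k,M,H_0,H_1$. By
\eqref{eq:log}, every sufficiently slowly growing sequence meets these requirements.

\step{Step 1. Curves of constant smoothness.}
Take a complex Hilbert space with orthonormal basis ${\bf e}_{q,s,p}$, where $q\ge1$, $0\le s<q$, and
$p\in[M^q,M^{q+1})$ is odd. Regard it as a real Hilbert space, and identify it with a space of centered
jointly Gaussian variables. Let $E_q$ be the complex span of the basis vectors whose first index is at
most $2q$. Using real and imaginary parts of the coordinates, write $E_q=\R^{D(q)}$.

For $\beta\in[H_0,H_1]$, let $\mu_\beta(d\lambda)=C_\beta\lambda^{-1-2\beta}d\lambda$ on $(0,\infty)$ be
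normalized by $\int|e^{\ii\lambda s}-1|^2d\mu_\beta=|s|^{2\beta}$. For $j\ge0$ and $q=q_j$, put
$\lambda_{j,p}:=\pi pM^{j-q}$ and
\[
  y_j^\beta(t):=\sum_{p}\mu_\beta\big([\lambda_{j,p},\lambda_{j,p+2})\big)^{1/2}\,
   e^{\ii\lambda_{j,p}t}\,{\bf e}_{q,\,j\bmod q,\,p},\qquad z^\beta:=\sum_{j\ge0}y_j^\beta.
\]
The first sum is over odd $p\in[M^q,M^{q+1})$, so its frequency intervals partition
$[\pi M^j,\pi M^{j+1})$. Let $\theta:=\min\{H_0,1-H_1\}$. If $M^{-j_*-1}<|I|\le M^{-j_*}$, then
\begin{equation}\label{eq:band}
  \|y_j^\beta[I]\|\le CM^{-j\beta}\min\{1,M^j|I|\}\le C|I|^\beta M^{-\theta|j-j_*|},
\end{equation}
with constants depending only on $M,H_0,H_1$. Differentiation in $\beta$ multiplies each coefficient
of $y_j^\beta$ by $O(j+1)$. Hence, for a cell $I$ of level $j\ge1$,
\begin{equation}\label{eq:lip}
  \|z^\beta[I]-z^{\beta'}[I]\|\le Cj\,|\beta-\beta'|\,M^{-j\min\{\beta,\beta'\}}.
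\end{equation}
Moreover, uniformly in $\beta$ and in the position of the interval $I$,
\begin{equation}\label{eq:helix}
  \|z^\beta[I]\|=|I|^\beta(1+o(1))\quad\text{as }|I|\to0.
\end{equation}
To see this, fix $K$. For large $j_*$, the terms with $|j-j_*|\le K$ use disjoint sets of basis vectors.
The sum of their squared norms is a Riemann sum, with mesh $o(1/|I|)$, for the integral of
$|e^{\ii\lambda|I|}-1|^2$ against $\mu_\beta$ over their frequency range. It therefore equals
$|I|^{2\beta}(1+O(M^{-2\theta K})+o(1))$. By \eqref{eq:band}, the other terms have total norm
$O(M^{-\theta K}|I|^\beta)$. Letting $K\to\infty$ gives \eqref{eq:helix}.

\step{Step 2. Rounding.}
Put $\rho_j(\beta):=M^{-j\beta}/q_j$. Let $\delta_j(\beta)$ be the largest integer power of $2$ not
exceeding $\rho_j(\beta)/(q_j\sqrt{D(q_j)})$, and let
\[
  \Gamma_j(\beta):=\delta_j(\beta)\,\Z^{D(q_j)}\subset E_{q_j},\qquad
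  U_j(\beta):=\{v\in\Gamma_j(\beta):\|v\|\le\rho_j(\beta)\}.
\]
The lattices $\Gamma_j(\beta)$ increase with $j$ and with $\beta$. The set $U_j(\beta)$ is symmetric and
has at most $u(q_j)$ elements, where $u(q):=(4q\sqrt{D(q)}+1)^{D(q)}$.

For large $j$, consider the truncated sum $\sum_{|j'-j|\le q_j}y_{j'}^\beta$. It takes values in
$E_{q_j}$. The term $y^\beta_{j'}$ has antiperiod $M^{q_{j'}-j'}$, and $q_{j'}-j'\le2q_j-j$ for
$j'\ge j-q_j$. So the truncated sum has antiperiod $M^{2q_j-j}$. For a cell $I$ of level $j$, take the
increment of this sum over $I$ and round each coordinate towards zero to a multiple of
$\delta_j(\beta)$. The result $\nu^\beta(I)\in\Gamma_j(\beta)$ satisfies
\begin{equation}\label{eq:nu}
  \nu^\beta(I+M^{2q_j-j})=-\nu^\beta(I),\qquad \|\nu^\beta(I)-z^\beta[I]\|=o(\rho_j(\beta)).
\end{equation}
The second relation holds uniformly as $j\to\infty$, by \eqref{eq:band} and because
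$q_jM^{-\theta q_j}\to0$.

We also round the smoothness. Put
\[
  \kappa_j:=2^{-q_j-\lceil\log_2j\rceil},\qquad
  H^{(j)}(t):=H_0+\kappa_j\lfloor(H(t)-H_0)/\kappa_j\rfloor.
\]
This function is nondecreasing in both $j$ and $t$. To a cell $J$ of level $j$ with parent $I$, assign
the exponent $\beta_J:=H^{(j)}(I^-)$. All children of $I$ have the same exponent, and by
\eqref{eq:slow},
\begin{equation}\label{eq:drift}
  0\le\beta_J-\beta_I\le\kappa_{j-1}+w(M^{2-j})=o\big(1/(jq_j)\big).
\end{equation}
We write $\nu(J),\rho(J),\Gamma(J),U(J)$ for the above objects at level $j$ and exponent $\beta_J$.

\step{Step 3. Definition of the process.}
We define increments
\[
   \Delta(J)=\nu(J)+v(J),\qquad v(J)\in U(J),
\]
so that the increments of the children add up to that of their parent. Start at a sufficiently large
level $j_0$ with $v=0$. Suppose that $\Delta(I)$ is defined for a cell $I$ of level $j-1$ with children
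$J_1,\dots,J_M$, and put $\rho:=\rho(J_1)$. The discrepancy $g:=\Delta(I)-\sum_r\nu(J_r)$ belongs to
$\Gamma(J_1)$. By \eqref{eq:drift}, $\rho(I)\le(M^{H_1}+o(1))\rho$. Since increments of $z^\beta$ are
additive, \eqref{eq:lip}, \eqref{eq:nu} and \eqref{eq:drift} give
\[
   \|g\|\le\rho(I)+o(\rho)\le2M^{H_1}\rho.
\]
The parent $I$ will receive an \emph{instruction} $(r,v)\in\{1,\dots,M\}\times U(J_1)$. We set
$v(J_r):=v$ and share $g-v$ among the other $M-1$ children as follows. In each coordinate, split the
absolute value into $M-1$ multiples of the lattice step, as equal as possible and with the larger ones
first, and then restore the sign. Each share has norm at most
\[
   \frac{2M^{H_1}+1}{M-1}\,\rho+\frac{\rho}{q_j}\le\rho,
\]
so it lies in $U(J_1)$. This procedure is \emph{odd}: reversing the signs of $\Delta(I)$, of
$\nu(J_1),\dots,\nu(J_M)$ and of $v$ reverses the increments of all children.

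It remains to choose the instructions. Let $P(q)$ be the least power of $M$ with $P(q)\ge Mu(q)$, and put
\[
   W(q):=M^{3q+1}P(q),\qquad S_j:=M^{3q_j-j}.
\]
We \emph{mark} the level $j_0+1$. After a marked level $m$, we mark the first $j>m$ with
$P(q_j)S_j\le S_m$. Such a level exists by \eqref{eq:slow}, since $W\le F_2$. If $m$ is the last marked
level not exceeding a given $j>j_0$, the definition shows that
\begin{equation}\label{eq:gap}
   M^{j-m}\le W(q_j)/M.
\end{equation}

When the level of the children is unmarked, the instruction is $(1,0)$. For each marked level $m$ and
each exponent $\beta$, fix a $P(q_m)$-periodic sequence $(r_a,v_a)$, $a\in\Z$, that runs through all of
$\{1,\dots,M\}\times U_m(\beta)$. A parent lying in the \emph{block} $[aS_m,(a+1)S_m)$, whose children
have level $m$ and exponent $\beta$, receives the instruction $(r_a,(-1)^av_a)$.

Now define $X$ at the $M$-adic points by $X(0)=0$ and $X[J]=\Delta(J)$. Let $s<t$ be $M$-adic points with
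$M^{-j_*-1}<t-s\le M^{-j_*}$, where $j_*$ is large. Let $\beta$ be any value of $H$ on $[s,t]$. The
interval $[s,t)$ is a finite disjoint union of cells of levels $j\ge j_*$, at most $2M$ of each level.
Each such cell $J$ satisfies
$|\beta_J-\beta|\le\varepsilon_*:=\kappa_{j_*}+w(M^{2-j_*})=o(1/j_*)$. By \eqref{eq:lip} and
\eqref{eq:nu},
\[
  \|X(t)-X(s)-z^\beta(t)+z^\beta(s)\|
  \le C\sum_{j\ge j_*}\big(q_{j_*}^{-1}+j\varepsilon_*\big)M^{-j(\beta-\varepsilon_*)}
  =o\big((t-s)^\beta\big)
\]
uniformly. Together with \eqref{eq:helix}, this shows that $X$ extends continuously to $[0,1]$ and
satisfies \eqref{eq:ls} with $c\equiv1$. The process is centered Gaussian by construction.

\step{Step 4. Copies and anticopies.}
Fix a final level $L>j_0$ and write $W:=W(q_L)$. Applying \eqref{eq:gap} to the largest $j$ with
$M^{j-i}\le R$, we get the following rule for choosing levels:
\begin{equation}\label{eq:choose}
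\begin{gathered}
 \text{if $i\ge j_0$ and $W\le R\le M^{L-i}$, there is a marked level $m\in(i,L]$}\\
 \text{such that }R/W<M^{m-i}\le R.
\end{gathered}
\end{equation}
A cell whose level lies in $[j_0,L]$ is \emph{homogeneous} if $H^{(L)}$ is constant on it. Then every
$H^{(j)}$ with $j\le L$ is constant on it too. So all its proper subcells of a given level $j\le L$ have
the same exponent.

Two cells $J$ and $J+\sigma$ of level at most $L$ are \emph{copies} if $\Delta(K+\sigma)=\Delta(K)$ for
all cells $K\subset J$ of level $L$. They are \emph{anticopies} if $\Delta(K+\sigma)=-\Delta(K)$ for all
such $K$.

\begin{lemma}\label{le:copy}
Let $I_0$ be a homogeneous cell of level $i$, and let $m\in(i,L]$ be marked.

{\rm(a)} The cells of level $m$ in $I_0$ form at most $W$ classes of copies.

{\rm(b)} If $J\subset I_0$ has level $m$, then every cell $I\subset I_0$ with $|I|\ge W|J|$ contains an
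anticopy of $J$.
\end{lemma}

\noindent{\em Proof.} For $j\ge m$ we have $2q_j-j\le2q_m+1-m\le3q_m-m$. So, by \eqref{eq:nu}, a shift by
$S_m$ inside $I_0$ reverses $\nu$ at all levels $j\in[m,L]$. For marked $j>m$, the number $S_m$ is an odd
multiple of $P(q_j)S_j$, and $P(q_j)$ is odd. Hence this shift turns each instruction $(r,v)$ for the
levels $j\in(m,L]$ into $(r,-v)$. Now let $J$ and $J+aS_m$ be cells of level $m$ in $I_0$ with
\[
   v(J+aS_m)=(-1)^av(J).
\]
Since the procedure of Step 3 is odd, induction on the level shows that they are copies for even $a$ and
anticopies for odd $a$.

Thus the class of $J$ is determined by $v(J)$ and the position of $J$ modulo $2S_m$. There are at most
$2M^{3q_m}u(q_m)\le W$ possibilities, which proves (a).

For (b), let $J$ lie in the block number $a_0$ and be the $r$-th child of its parent. The cell $I$
contains $2P(q_m)$ consecutive blocks. Among them, the pair $(r,(-1)^{a_0}v(J))$ occurs as $(r_a,v_a)$
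for two indices $a$ of opposite parity. Take the one with $a-a_0$ odd. Then $J':=J+(a-a_0)S_m$ lies in
$I$, and $v(J')=(-1)^{a+a_0}v(J)=-v(J)$. So $J'$ is an anticopy of $J$. \hfill$\Box$

\step{Step 5. Reconstruction on a homogeneous cell.}
In the next two lemmas, $I_0$ is a homogeneous cell of level $i$, and $i\le j\le L$. The \emph{grid}
${\cal G}$ consists of the $N:=M^{j-i}$ left ends of the cells of level $j$ in $I_0$.

\begin{lemma}\label{le:sum}
For every $k\ge1$, there are at most $W^{3k}N^{1/k}$ random variables such that each $X(t)$,
$t\in{\cal G}$, is a sum of $k$ of them with signs $\pm1$, repetitions being allowed. For odd $k$, the
variables can be taken to be values of $X$, and the sums alternating.
\end{lemma}

\noindent{\em Proof.} The case $k=1$ is trivial, and we use induction on $k$. Put $R:=N^{1/k}$. If
$R\le W^2$, store all grid values, together with the variable $0$ when $k$ is even, and pad the sums with
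cancelling pairs. So assume that $R>W^2$.

By \eqref{eq:choose}, choose a marked $m$ with $R/W<M^{m-i}\le R$. Select a representative in each class
of copies of level $m$ in $I_0$. Given $t\in{\cal G}$, let $I$ be its cell of level $m$ and
$I'=I+\sigma$ the representative of $I$. Then
\begin{equation}\label{eq:two}
   X(t)=\big(X(I^-)-X(I'^-)\big)+X(t+\sigma).
\end{equation}
For even $k$, store the at most $R$ possible values of the bracket, and apply the case $k-1$ to each
representative. There are at most $W$ representatives, with at most $WR^{k-1}$ grid points each. In total
we store at most $R+W\cdot W^{3(k-1)}\cdot WR\le W^{3k}R$ variables.

For odd $k\ge3$, choose a second marked level $m'$ with $R/W<M^{m'-m}\le R$. Note that $m'\le j$ and
$M^{m'-m}>W$. For each representative $I'$ and each class of copies of level $m'$ in $I_0$, use
Lemma~\ref{le:copy}(b) to select an anticopy of that class inside $I'$. Let $J\subset I$ be the cell of
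level $m'$ containing $t$. Let $K'\subset I'$ be the anticopy selected for its class, and put
$s:=K'^-+(t-J^-)$. Since $J,K'$ are anticopies and $I,I'$ are copies,
\begin{align*}
   X(t)-X(J^-)&=X(K'^-)-X(s),\\
   X(J^-)-X(K'^--\sigma)&=X(J^-+\sigma)-X(K'^-).
\end{align*}
Adding these equalities gives the key identity
\begin{equation}\label{eq:three}
   X(t)=X(K'^--\sigma)-X(s)+X(J^-+\sigma).
\end{equation}
The point $K'^--\sigma$ is determined by $I$ and the class of $J$, so it takes at most $WR$ values. The
point $J^-+\sigma$ is the left end of a cell of level $m'$ in a representative, so it also takes at most
$WR$ values. The grid point $s$ lies in one of at most $W^2$ selected cells $K'$, each with at most
$W^2R^{k-2}$ grid points. Apply the case $k-2$ to these cells and substitute the result for $X(s)$ in
\eqref{eq:three}. We obtain an alternating sum of $k$ values of $X$. The number of observations is at most
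\[
   2WR+W^2\cdot W^{3(k-2)}\cdot W^2R\le W^{3k}R.
\]
This proves the lemma. \hfill$\Box$
\medskip

By \eqref{eq:band}, a cell $J$ of level $m\ge j_0$ satisfies
\begin{equation}\label{eq:size}
  \|\Delta(J)\|\le C_0M^{-m\beta_J}\le2C_0q_m^2\sqrt{D(q_m)}\,\delta_m(\beta_J),
\end{equation}
where $C_0$ depends only on $M,H_0,H_1$. Let ${\cal E}(q)$ be the set of integer vectors in $E_q$ of norm
at most $2C_0W(q)^2q^2\sqrt{D(q)}$. Define the increasing functions
\begin{equation}\label{eq:F}
   \Phi(q):=2W(q)^3\,|{\cal E}(q)|,\qquad F_k(q):=k^2\,\Phi(q)^2\,W(q)^{3k+1}.
\end{equation}
In the following lemma, ${\cal E}$, $\Phi$ and $F_k$ are evaluated at $q_L$.

\begin{lemma}\label{le:real}
For every $k\ge2$ and $\eta>0$, there are at most $F_kN^{1/k-1/F_k}$ random variables such that each
$X(t)$, $t\in{\cal G}$, is within distance $\eta$ of a linear combination of $k$ of them.
\end{lemma}

\noindent{\em Proof.} We first show that, for any grid of the above kind,
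\begin{equation}\label{eq:lines}
  X({\cal G})\text{ is covered by at most }\Phi N^{1-1/\Phi}\text{ sets }\xi+\R f\text{ with }f\in{\cal E}.
\end{equation}
Let $s:=\lfloor\log N/(2\log W)\rfloor$ and $m_0:=i$. By \eqref{eq:choose}, there are marked levels
$m_1<\dots<m_s\le j$ with $W<M^{m_a-m_{a-1}}\le W^2$. By Lemma~\ref{le:copy}(a), each cell $I\subset I_0$
of level $m_{a-1}$ contains two cells of level $m_a$ that are copies. Let $I_1,I_2$ be the
lexicographically first such pair, with $I_1$ on the left. By \eqref{eq:size}, the difference
$X(I_2^-)-X(I_1^-)$ is the lattice step of level $m_a$ times a vector of ${\cal E}$. Call this vector the
\emph{colour} of $I$. Copies in $I_0$ have the same colour.

A grid point $t$ has $s$ ancestors of levels $m_0,\dots,m_{s-1}$, and at least $s/|{\cal E}|$ of them share
some colour $f$. If $t\in I_2$ for an ancestor $I$ of colour $f$, move $t$ to the corresponding point of
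$I_1$. This changes $X(t)$ by a multiple of $f$ and preserves the sequence of colours of the ancestors.
Each move decreases $t$. So we end at a point that has at least $s/|{\cal E}|$ ancestors $I$ of colour $f$
and avoids $I_2$ for each of them.

To count these final points, choose a grid point uniformly at random, level by level. At each ancestor of
colour $f$, the conditional probability of avoiding $I_2$ is at most $1-W^{-2}$. Summing over $f$, the
number of final points is at most $|{\cal E}|N(1-W^{-2})^{s/|{\cal E}|}\le\Phi N^{1-1/\Phi}$. This proves
\eqref{eq:lines}.

Now put $\varepsilon:=1/\Phi$ and $R:=N^{(1+\varepsilon)/k}\le N$. If $R\le W$, then $N\le W^k$ and we store
all grid values. Otherwise choose a marked $m$ with $R/W<M^{m-i}\le R$, and use \eqref{eq:two}. Apply
\eqref{eq:lines} to the grid of level $m$. It shows that the bracket in \eqref{eq:two} has the form
$\xi+\lambda f$, where $\lambda\in\R$ and $(\xi,f)$ belongs to a list of at most
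\[
   W\Phi R^{1-\varepsilon}=W\Phi N^{(1-\varepsilon^2)/k}
\]
pairs. By Lemma~\ref{le:sum}, the last term in \eqref{eq:two} equals $\zeta_1+\dots+\zeta_{k-1}$, with
summands from a symmetric set ${\cal D}$ of size at most
\[
   2W\cdot W^{3(k-1)}(WN/R)^{1/(k-1)}\le2W^{3k}N^{1/k-\varepsilon/k^2}.
\]
The extra term $\lambda f$ can be absorbed by a limiting device familiar from border rank \cite{Bi}. For
$\Theta>0$,
\[
  (1+\lambda/\Theta)(\xi+\Theta f)+(\zeta_1-\Theta f)+\zeta_2+\dots+\zeta_{k-1}
  =X(t)+\lambda\xi/\Theta.
\]
The grid is finite, so for large $\Theta$ the last term has norm less than $\eta$ for all $t$. Store the
variables $\xi+\Theta f$ from the list, the set ${\cal D}$, and all $\zeta-\Theta f$ with
$\zeta\in{\cal D}$ and $f\in{\cal E}$. By \eqref{eq:F}, their number is at most $F_kN^{1/k-1/F_k}$.
\hfill$\Box$

\step{Step 6. The approximation on $[0,1]$.}
Fix $k\ge2$, let $n$ be large, and put $F:=F_k(q_n)$. Then $F\to\infty$ and
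$F\le\min\{\log\omega_n,\log\log n\}$. We shall take $L$ of order $\log n$, so that $F_k(q_L)\le F$. By
monotonicity of $H$, the sets
\[
   \Lambda_i:=\{t\in[0,1):H^{(L)}(t)=H_0+i\kappa_L\},\qquad 0\le i<1/\kappa_L,
\]
are intervals. To each $\Lambda_i$ we assign a level $j_i\in[L/2,L]$. For $t\in\Lambda_i$, let $\pi(t)$ be
the left end of the cell of level $j_i$ containing $t$. By \eqref{eq:ls},
\begin{equation}\label{eq:point}
   \|X(t)-X(\pi(t))\|^2\le CM^{-2j_iH(t)}.
\end{equation}
Among the cells of levels $j_0,\dots,j_i$ contained in $\Lambda_i$, take the maximal ones. They are
homogeneous, and there are at most $C$ of each level. On them we reconstruct $X(\pi(t))$ by
Lemma~\ref{le:sum} or Lemma~\ref{le:real}. The rest of $\Lambda_i$ lies in at most two cells of level $j_i$.
For these we store $X(\pi(t))$ directly and pad the sums as before.

\smallskip
(i) Let $L$ be the largest integer with $M^L\le(n/F^2)^k(\log n)^{1/\gamma}$. Put
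$\varepsilon:=L\kappa_L\in[1/W,1]$ and $j_i:=L-\lfloor i\varepsilon/2\rfloor$. For $t\in\Lambda_i$, the
number $y:=H(t)-H_0$ is at least $i\kappa_L$. Hence
\[
   j_iH(t)\ge L(1-y/2)(H_0+y)\ge L(H_0+y/2).
\]
By (C1) and (C2), $y\ge t^\gamma/C$ on $[0,1]$. For $X_n(t):=X(\pi(t))$, the bound \eqref{eq:point} gives
\[
   \|X-X_n\|_2^2\le CM^{-L\alpha_0}\int_0^1M^{-Lt^\gamma/C}dt
   \le CM^{-L\alpha_0}L^{-1/\gamma}\le\frac{CF^{2k\alpha_0}}{l_{n,k}}\le\frac{\omega_n}{l_{n,k}}.
\]
It remains to count the stored variables. We have $|\Lambda_i|\le C((i+1)\kappa_L)^{1/\gamma}$, so
\[
   |\Lambda_i|M^{j_i}\le CM^LL^{-1/\gamma}(i\varepsilon+1)^{1/\gamma}M^{-i\varepsilon/2}
   \le C(n/F^2)^kM^{-i\varepsilon/4}.
\]
By Lemma~\ref{le:sum} and summation of a geometric series over the levels, $\Lambda_i$ requires at most
$CW^{3k}(|\Lambda_i|M^{j_i})^{1/k}+3$ variables. The total is at most
\[
   CW^{3k}\varepsilon^{-1}n/F^2+CL/\varepsilon\le Cn/F+CF\log n\le n.
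\]
For odd $k$, the rule is alternating.

\smallskip
(ii) Let $L$ be the largest integer with $M^L\le n^{k+1/F}$, and take all $j_i:=L$. There are at most
$CL/\kappa_L\le CFL^2$ maximal and boundary cells. By Lemma~\ref{le:real} with $\eta=M^{-LH_0}$, each
requires at most
\[
   Fn^{(k+1/F)(1/k-1/F)}\le Fn^{1-1/F}
\]
variables. Since $F\le\log\log n$, the total is at most $n$. By \eqref{eq:point} and both bounds on $F$,
the IMSE is at most
\[
   CM^{-L\alpha_0}\le Cn^{-k\alpha_0-\alpha_0/F}\le n^{-k\alpha_0-1/\omega_n}.
\]
Theorem~\ref{th:ex} is proved. \hfill$\Box$

\bigskip
\noindent{\em Proof of Theorem \ref{th:low}:}

\noindent As in \cite{HLS}, we work on the roughest part of the time interval,
\[
   Z_N:=[0,1/d_N],\qquad d_N:=(\log N)^{1/\gamma}.
\]

\begin{lemma}\label{le:lnd}
For every integer $p\ge1$ and every $R\ge1$, there is $\eta>0$ with the following property for all large
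$N$. Let $r\ge N^{-2}$, and let $t_0,\dots,t_p\in Z_N$ satisfy $|t_i-t_0|\le Rr$. Let $\lambda_i\in[-1,1]$
with $\lambda_0=1$ and $\sum_i\lambda_i=0$, and suppose that $|t_i-t_0|\ge r$ whenever $\lambda_i<0$. Then
\[
   \Big\|\sum_{i=0}^p\lambda_iX(t_i)\Big\|\ge\eta\,r^{H_0}.
\]
\end{lemma}

\noindent{\em Proof.} Some $\lambda_i$ is negative, so $r\le1/d_N$. For large $N$, (C2) gives
$\alpha(t_0)-\alpha_0\le2b/\log N$, and hence $r^{\alpha(t_0)}\ge e^{-4b}r^{\alpha_0}$. If the lemma fails,
there is therefore a sequence of configurations, with $N\to\infty$, along which
\[
  r^{-\alpha(t_0)}\Big\|\sum_i\lambda_iX(t_i)\Big\|^2
  =-\frac12\sum_{i,j}\lambda_i\lambda_j\,\frac{\|X(t_i)-X(t_j)\|^2}{r^{\alpha(t_0)}}\to0.
\]
Pass to a subsequence along which $\lambda_i\to\bar\lambda_i$ and $(t_i-t_0)/r\to u_i$. By \eqref{eq:log},
$r^{\alpha(t_i)-\alpha(t_0)}\to1$. So, by \eqref{eq:ls}, the expression above converges to
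\[
  -\frac{c(0)}2\sum_{i,j}\bar\lambda_i\bar\lambda_j|u_i-u_j|^{\alpha_0}
  =C\int_0^\infty\Big|\sum_j\bar\lambda_je^{\ii u_jx}\Big|^2\frac{dx}{x^{1+\alpha_0}}.
\]
The signed measure $\sum_j\bar\lambda_j\delta_{u_j}$ has mass at least $1$ at the origin. Hence the integral
is positive, a contradiction. \hfill$\Box$
\medskip

The case $p=R=1$, together with \eqref{eq:ls}, shows that for large $N$,
\begin{equation}\label{eq:bi}
  C^{-1}|t-s|^{H_0}\le\|X(t)-X(s)\|\le C|t-s|^{H_0},\qquad s,t\in Z_N,\quad|t-s|\ge N^{-2}.
\end{equation}

\step{Part (i).}
Suppose that, along a subsequence, there are $k$-term approximations with weights in ${\cal A}$ and
$\|X-X_n\|_2^2\le C/l_{n,k}$. Put $N:=n^k$ and $h:=1/(Nd_N)$, so that
$\|X-X_n\|_2^2\le Ch^{\alpha_0}/d_N$. Cut $Z_N$ into $N$ intervals of length $h$. By Chebyshev's
inequality, at least half of them contain a point $t$ with
\begin{equation}\label{eq:good}
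   \|X(t)-X_n(t)\|\le Ch^{H_0}.
\end{equation}
Choose one such point in each of these intervals, and keep every $K$-th one, where $K$ is a large constant.
We get a set $T$ of at least $N/C$ points with mutual distances at least $(K-1)h\ge h$. Write
$\psi(u,u'):=\|u-u'\|^{1/H_0}$. If $K$ is large enough, \eqref{eq:bi} and \eqref{eq:good} give a constant
$C_1\ge1$ such that
\begin{equation}\label{eq:psi}
   C_1^{-1}|t-s|\le\psi(X_n(t),X_n(s))\le C_1|t-s|,\qquad s,t\in T.
\end{equation}

Let $A:=\{a\xi_j:a\in{\cal A},\,j\le n\}$, and let $B$ be the set of sums of $k-1$ elements of $A$. For each
$t\in T$, choose a representation $X_n(t)=u+v$ with $(u,v)\in A\times B$. Let $G$ be the set of chosen
pairs. By \eqref{eq:psi}, different points give different pairs, so we have a bijection
$(u,v)\mapsto t(u,v)$ from $G$ to $T$. Since $|A|\le Cn$, $|B|\le Cn^{k-1}$ and $|A||B|\ge|G|\ge N/C$, we get
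\[
   |A|,|B|\ge n/C,\qquad |G|\ge\delta|A||B|,
\]
with $\delta>0$ independent of $n$. We claim the following.

\smallskip\noindent
(P) \emph{For fixed $R\ge1$ and large $n$, there is no rectangle $\{u,u'\}\times\{v,v'\}\subset G$ whose
sides $\psi(u,u')$ and $\psi(v,v')$ both lie in $[r,Rr]$ for some $r\ge\sqrt n\,h$.}
\smallskip

\noindent Indeed, for such a rectangle, \eqref{eq:good} gives
\[
  \|X(t(u,v))-X(t(u',v))-X(t(u,v'))+X(t(u',v'))\|\le Ch^{H_0}.
\]
By \eqref{eq:psi}, Lemma~\ref{le:lnd} applies with $t_0=t(u,v)$, scale $r/C_1$ and ratio $2C_1^2R$. It
bounds the same norm from below by $\eta(\sqrt n\,h/C_1)^{H_0}$. This proves (P).

Choose $u_1,u_2,u_3\in A$ and $v_1,v_2,v_3\in B$ independently and uniformly. Let $E$ be the event that all
nine pairs $(u_i,v_j)$ lie in $G$ and
\[
   \psi(u_1,u_3)\le\psi(u_1,u_2),\qquad\psi(v_1,v_3)\le\psi(v_1,v_2).
\]
By two applications of Jensen's inequality, all nine pairs lie in $G$ with probability at least $\delta^9$.
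By symmetry, $\PP(E)\ge\delta^9/4$. We now bound $\PP(E)$ from above. Fix $R\ge1$ and put
$r:=\psi(v_1,v_2)$. The constants $C$ below do not depend on $R$.

Suppose first that $r<\sqrt n\,h$. On $E$, the point $t(u_1,v_2)$ is then within $C_1\sqrt n\,h$ of
$t(u_1,v_1)$. Given $u_1$ and $v_1$, this leaves at most $C\sqrt n$ choices for $v_2$. So this part of $E$
has probability at most $C\sqrt n/|B|=o(1)$.

Next, fix $v_1,v_2$ with $\sqrt n\,h\le r\le1/(Rd_N)$, and consider
\[
   S:=\{t(u,v_1):\ (u,v_1),(u,v_2)\in G\}.
\]
By (P) and \eqref{eq:psi}, no two points of $S$ are at a distance in $[C_1r,Rr/C_1]$. Take a maximal subset
of $S$ with mutual distances at least $C_1r$. These distances exceed $Rr/C_1$, so the subset has at most
$C/(Rrd_N)$ points. On $E$, we have $t(u_1,v_1)\in S$ and $|t(u_1,v_3)-t(u_1,v_1)|\le C_1r$. Hence
$t(u_1,v_3)$ is within $2C_1r$ of the subset. The number of possible pairs $(u_1,v_3)$ is therefore at most
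\[
   \frac{C}{Rrd_N}\cdot\frac rh=\frac{CN}R.
\]
Since $|A||B|\ge N/C$, this part of $E$ has probability at most $C/R$.

The same two bounds hold with $A$ and $B$ interchanged. On the remaining part of $E$, both
$\psi(u_1,u_2)$ and $\psi(v_1,v_2)$ lie in $[1/(Rd_N),C_1/d_N]$. For large $n$ this is excluded by (P) with
$C_1R$ in place of $R$, because $1/(Rd_N)=Nh/R\ge\sqrt n\,h$. Letting $n\to\infty$, we obtain
$\delta^9/4\le C/R$ for every $R$. This contradiction proves (i).

\step{Part (ii).}
We use the following consequence of Lemma~\ref{le:lnd}.

\smallskip\noindent
(F) \emph{For every integer $Q\ge2$ there is $\eta'>0$ with the following property for all large $N$. Let a
subinterval of $Z_N$ be cut into $Q$ parts of equal length $r\ge N^{-2}$, and let $V$ be a subspace of
dimension at most $k$. Then at most $2k+2$ parts contain a point $t$ with $\dist(X(t),V)<\eta'r^{H_0}$.}
\smallskip

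\noindent Otherwise there are $k+2$ such points $t_i$ with mutual distances at least $r$. Let $\Pi$ be the
orthogonal projection onto $V$. The equations $\sum\lambda_i=0$ and $\sum\lambda_i\Pi X(t_i)=0$ have a
nonzero solution. After scaling and renumbering, $\lambda_0=1$ and $|\lambda_i|\le1$. Then
$\|\sum\lambda_iX(t_i)\|<(k+2)\eta'r^{H_0}$. This contradicts Lemma~\ref{le:lnd} with $p=k+1$ and $R=Q$, if
we take $\eta'=\eta/(k+2)$.

Fix a large $Q$ and put $\vartheta:=\log(2k+2)/\log Q<1$. Let $N=Q^j$ be the least power of $Q$ with
$N^{1-\vartheta}\ge2n^k$, and let $h:=1/(Nd_N)$. Subdivide $Z_N$ into $Q$ equal parts $j$ times in
succession, and apply (F) at each stage. For every $V$ of dimension at most $k$, the set
\[
   \{t\in Z_N:\ \dist(X(t),V)<\eta'h^{H_0}\}
\]
then has measure at most $(2k+2)^jh=N^{\vartheta-1}/d_N$. The values of any $k$-term approximation of size
$n$ lie in at most $n^k$ such subspaces. So $\|X(t)-X_n(t)\|\ge\eta'h^{H_0}$ on at least half of $Z_N$, and
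\[
   e^2_{n,k}(X;\R)\ge\frac{\eta'^2h^{\alpha_0}}{2d_N}=\frac{\eta'^2}{2l_N},
   \qquad N\le Q(2n^k)^{1/(1-\vartheta)}.
\]
Since $\vartheta$ can be made arbitrarily small, (ii) follows. \hfill$\Box$

\bigskip
\noindent{\em Proof of Corollary \ref{co:rates}:}

\noindent Both conditions are necessary by Theorem~\ref{th:low}. For sufficiency in (i), apply
Theorem~\ref{th:ex}(i) with $\omega_n=l_{n,k}r_n$. In (ii), the condition gives positive numbers
$\varepsilon_n\to0$ with $r_n\ge n^{-k\alpha_0-\varepsilon_n}$ for $n\ge2$. Apply Theorem~\ref{th:ex}(ii)
with $\omega_n=1/\varepsilon_n$. \hfill$\Box$

\bigskip
\noindent{\em Proof of Proposition \ref{pr:loc}:}

\noindent Cut $Z_N$ into $2N$ equal intervals. In the interior of at least $N$ of them, $Y_N$ stays in a
single subspace of dimension at most $k$. The proof of (F) is valid for all $k\ge1$, and we apply it to each
of these intervals with $Q=4k+4$ and $r=1/(2NQd_N)$. We find that $\|X(t)-Y_N(t)\|\ge\eta'r^{H_0}$ on at
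least a quarter of $Z_N$. Hence $\|X-Y_N\|_2^2\ge\eta'^2r^{\alpha_0}/(4d_N)\ge1/(Cl_N)$. \hfill$\Box$

\end{document}
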